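\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem*{informal}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eone}{\mathbf{e}_1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Tp}{T_{\mathrm{p}}}
\newcommand{\Td}{T_{\mathrm{d}}}
\newcommand{\Tsp}{T_{\mathrm{sp}}}

\title{\textbf{A Short Proof of the Three-Stage Loss Dynamics\\ of Two-Layer Networks with Small Initialization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Luo and Wang showed that the loss of a wide two-layer network with a tanh-like activation and small Gaussian initialization passes through a plateau, a descent and a second plateau. We give a short, self-contained proof. One Gronwall inequality for a scalar error shows that every neuron follows an explicit logistic trajectory through the first two stages. A contraction estimate then keeps the network on the second plateau. The argument treats all initialization exponents $\alpha>\frac12$ at once and needs no conservation law. It also determines the descent time up to $o(1)$, and improves the lower bound on the length of the second plateau from order $\log m$ to order $m/\log m$, where $m$ is the width. One auxiliary bound in the original statement fails for $\alpha>\frac32$; we give a counterexample and prove the corrected bound.
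\end{abstract}

\section{Introduction}

The training loss of a neural network often stays almost constant for a long time and then drops quickly \cite{SS95,FA00}. Whether this happens depends on the scale of the initial weights. Large weights lead to kernel dynamics \cite{JGH18}, and an intermediate scale leads to mean-field dynamics \cite{MMN18}. Small weights start the flow near a saddle at the origin, where the neurons align before the loss changes visibly \cite{CLLZX23}.

Chen, Luo and Wang \cite{CLW24} followed a two-layer network beyond this alignment. They identified an initial plateau, an initial descent and a secondary plateau, and estimated the loss and the individual weights in each stage. Their proof uses a separate approximation for each stage. It passes from one to the next by means of four test times and seven propositions, which include a monotonicity argument and an approximate conservation law.

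In this paper we prove their results with two estimates. The main point is to compare each neuron, from time zero, with a linear equation whose coefficient is the logistic function of the descent. The growth of the solution and the growth of the error are then described by the same factor, which cancels. What remains is a scalar linear differential inequality with an integrable coefficient.

\section{Main Results and Related Works}

\subsection{Main results}

Consider gradient flow for $f_\theta(x)=\sum_{k=1}^m a_k\sigma(w_k^\T x)$, started from independent $N(0,m^{-2\alpha})$ weights with $\alpha>\frac12$. Write $R(t)$ for the loss at time $t$, and
\[
\Lambda(s,t)=\frac{R(s)-R(t)}{t-s}\ge0
\]
for its average rate of decay on $[s,t]$. Under the assumptions of \cite{CLW24}, recalled in Section~\ref{sec:formulation}, the following statements hold with probability tending to one as $m\to\infty$.

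\begin{itemize}[wide,labelindent=0pt]
\item \textbf{Initial Plateau Stage}: The weights grow exponentially, but the output is still small.
\begin{informal}[Informal statement of Theorem~\ref{thm:p}]
There is a time $\Tp=\Theta(\log m)$ such that $\Lambda(0,\Tp)\to0$.
\end{informal}

\item \textbf{Initial Descent Stage}: The network learns the best linear approximation of the target.
\begin{informal}[Informal statement of Theorem~\ref{thm:d} and Corollary~\ref{cor:w}]
There is a time $\Td=\frac{2\alpha-1}{2}\log m+O(1)$ such that $\Lambda(\Tp,\Td)/\Lambda(0,\Tp)\to\infty$. The relative Wasserstein distance between the amplitude distributions of the two layers tends to zero uniformly on $[\Tp,\Td]$.
\end{informal}

\item \textbf{Secondary Plateau Stage}: Each neuron remains too small for the nonlinearity to matter.
\begin{informal}[Informal statement of Theorem~\ref{thm:sp}]
There is a time $\Tsp=\Theta(m/\log m)$ such that $\Lambda(\Td,\Tsp)/\Lambda(\Tp,\Td)\to0$.
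\end{informal}
\end{itemize}

The formal versions imply all four informal theorems of \cite{CLW24}. They also imply Theorems~1--3 there, with the stated rates and neuron-wise bounds, apart from one clause that is false in general. This is the second inequality of \cite[Theorem~2(iii)]{CLW24}. It is stated for all $\alpha>\frac12$, while its proof is written for $\alpha\le\frac32$. We prove it as stated for $\alpha\le\frac32$. For larger $\alpha$ the exponent $\alpha$ has to be replaced by $\frac32$, as Appendix~\ref{app:ex} shows.

\subsection{Related Works}

\begin{itemize}[wide,labelindent=0pt]
\item \textbf{Early stage analysis}: The setting, the three stages and the times $\Tp,\Td$ come from \cite{CLW24}, which builds on \cite{CLLZX23} and already identifies the logistic equation behind the descent. The logistic solution for linear networks is due to Saxe, McClelland and Ganguli \cite{SMG14}; see \cite{MBB26} for recent work with closed-form solutions. Comparing a small initialization with the trajectory that leaves the origin along the most unstable direction is also an established idea, used for matrix factorization, linear networks and homogeneous networks \cite{LLL21,JGSHG21,KH25}. Rawal and DeWeese \cite{RD26} use an approximate balance law to find the order of the time at which a deep nonlinear network reaches a small fixed threshold. Our Proposition~\ref{prop:track} is a neuron-wise comparison, uniform in the width, that extends through the descent.

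\item \textbf{Later stage analysis}: The residual of a linear network contracts at a rate governed by the Gram matrices of its layers; see, for example, \cite{MTVM21}. We combine this fact with the familiar argument that a fast-decaying residual leaves the weights little time to move \cite{DZPS19}. A broader account of successive plateaus is given in \cite{ZSL26}.
\end{itemize}

We know of no proof of the three-stage theorem other than that of \cite{CLW24}. No result from the works above is used in our proofs.

Section~\ref{sec:prelim} sets up the problem and proves the comparison estimate. Sections~\ref{sec:p} and~\ref{sec:d} read off the first two stages from it, and Section~\ref{sec:sp} treats the third. The appendices contain the Gaussian estimates and the counterexample.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\norm{\cdot}$ for Euclidean and operator norms, $w_k^i$ for the $i$-th entry of $w_k\in\R^d$, and $\eone=(1,0,\dots,0)^\T\in\R^d$. The $k$-th neuron is $\theta_k=(a_k,w_k)\in\R^{1+d}$, and $\theta=(\theta_k)_{k\le m}$, $a=(a_k)_{k\le m}$. Put
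\[
q=\max_k\norm{\theta_k},\qquad \eta=\frac{\log m}{m}.
\]
Thus $q$ dominates the largest single weight, denoted $q_{\max}$ in \cite{CLW24}. We fix $\alpha>\frac12$ and a threshold $\beta\in(0,1)$. Constants $C$, $c$ and those implied by $\lesssim$, $O(\cdot)$ may depend on $\alpha,\beta,d,\sigma,\rho,f$, but not on $m$, $k$ or $t$.

\subsection{Problem formulation}\label{sec:formulation}

The loss is $R(\theta)=\frac12\int(f_\theta-f)^2\D\rho$, with target $f\in L^2(\rho)$. We keep the three assumptions of \cite{CLW24}.

\begin{assump}\label{as:1}
The probability measure $\rho$ on $\R^d$ has compact support, and $\int xx^\T\D\rho=I$.
\end{assump}
\begin{assump}\label{as:2}
The target satisfies $\int f(x)\,x\D\rho=\eone$.
\end{assump}
\begin{assump}\label{as:3}
The activation satisfies $\sigma(0)=\sigma''(0)=0$, $\sigma'(0)=1$ and $\sup|\sigma'''|<\infty$.
\end{assump}

The gradient flow is
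\begin{equation}\label{eq:gf}
\dot a_k=\int(f-f_\theta)\,\sigma(w_k^\T x)\D\rho,\qquad
\dot w_k=a_k\int(f-f_\theta)\,\sigma'(w_k^\T x)\,x\D\rho .
\end{equation}
The vector field is locally Lipschitz and $\int_0^t\norm{\dot\theta}^2=R(0)-R(t)\le R(0)$. Hence the solution exists for all time, and $R(t)$ is nonincreasing.

Define the linear part of the network, its residual, and the loss of the best linear fit by
\[
b=\sum_k a_kw_k,\qquad v=\eone-b,\qquad R_*=\frac12\int(f-x_1)^2\D\rho .
\]
For $p\in\R^d$ let $A(p)$ be the symmetric matrix
\[
A(p)=\begin{pmatrix}0&p^\T\\ p&0\end{pmatrix},\qquad\text{so that}\quad \norm{A(p)}=\norm{p}.
\]

\begin{lem}[Nonlinear terms]\label{lem:taylor}
There is a constant $C_0$ such that, with $\omega=C_0(1+\norm\theta)^6q^2$,
\[
\dot\theta_k=A(v)\theta_k+h_k,\qquad \norm{h_k}\le\omega\norm{\theta_k},\qquad
\bigl|R-R_*-\tfrac12\norm v^2\bigr|\le\omega .
\]
\end{lem}

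\begin{proof}
By Assumption~\ref{as:3}, $|\sigma(z)-z|\lesssim|z|^3$ and $|\sigma'(z)-1|\lesssim z^2$. So on the support of $\rho$ the function $N(x)=f_\theta(x)-b^\T x$ satisfies $|N|\lesssim q^2\norm\theta^2$, and $\norm{f-f_\theta}_{L^2(\rho)}\lesssim(1+\norm\theta)^4$. Replacing the factors $\sigma(w_k^\T x)$ and $\sigma'(w_k^\T x)$ in \eqref{eq:gf} by $w_k^\T x$ and $1$ therefore costs $O((1+\norm\theta)^4\norm{\theta_k}^3)$. The result is $A(p)\theta_k$, where $p=\int(f-f_\theta)x\D\rho=v-\int Nx\D\rho$ by Assumptions~\ref{as:1} and~\ref{as:2}. This proves the bound on $h_k$. The same assumptions give $\frac12\int(f-b^\T x)^2\D\rho=R_*+\frac12\norm v^2$, which differs from $R$ by at most $\sup|N|\,(\norm{f-f_\theta}_{L^2(\rho)}+\sup|N|)$.
\end{proof}

The initial weights are independent $N(0,m^{-2\alpha})$ variables. Set
\[
u_k=\tfrac12\bigl(a_k(0)+w_k^1(0)\bigr),\qquad \eps=\Bigl(\sum_ku_k^2\Bigr)^{1/2}.
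\]
With probability $1-O(m^{-1/3})$ we have (Appendix~\ref{app:init})
\begin{equation}\label{eq:init}
\eps^2=\tfrac12m^{1-2\alpha}\bigl(1+O(m^{-1/3})\bigr),\qquad
\norm{\theta(0)}\lesssim\eps,\qquad
q(0)\lesssim m^{-\alpha}\sqrt{\log m}\lesssim\eps\sqrt\eta .
\end{equation}
\emph{From now on we assume that \eqref{eq:init} holds and that $m$ is sufficiently large.} Everything below is deterministic. In particular, for each $\delta>0$, all our theorems hold together with probability at least $1-\delta$ once $m$ is large.

\subsection{One comparison for the first two stages}

The matrix $A=A(\eone)$ has the simple eigenvalue $1$, with eigenvector $n=(1,\eone)$. Its other eigenvalues are $-1$ and, if $d>1$, $0$. The orthogonal projection of $\theta_k(0)$ onto $n$ is $u_kn$. Hence
\begin{equation}\label{eq:spec}
\norm{\E^{sA}}=\E^s,\qquad \norm{\E^{sA}\theta_k(0)-\E^su_kn}\le\norm{\theta_k(0)}\qquad(s\ge0).
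\end{equation}
We compare the flow with the trajectory $\bar\theta_k=g\,u_kn$, where
\begin{equation}\label{eq:logistic}
y(t)=\frac{\eps^2\E^{2t}}{1-\eps^2+\eps^2\E^{2t}},\qquad g(t)=\frac{\sqrt{y(t)}}{\eps}.
\end{equation}
These functions satisfy
\[
\dot y=2y(1-y),\qquad \dot g=(1-y)g,\qquad 1=g(0)\le g(t)\le\E^t .
\]
Moreover, $b(\bar\theta)=y\eone$ and $\norm{\bar\theta}^2=2y$. Let $\beta_0=\min\{\beta/2,1/20\}$, and define $T_*$ by $y(T_*)=1-\beta_0$. Then $T_*=O(\log m)$.

\begin{prop}[Logistic comparison]\label{prop:track}
For $0\le t\le T_*$ and all $k$,
\begin{align}
&\norm\theta^2\lesssim y,\qquad q^2\lesssim\eta y,\qquad \omega\lesssim\eta y,\label{eq:size}\\
&\norm{\theta_k-\bar\theta_k}\lesssim(1+\eta yg)\norm{\theta_k(0)},\label{eq:neuron}\\
&\norm{b-y\eone}\lesssim y/g+\eta y\le\eps+\eta,\label{eq:b}\\
&\norm{\theta_k-\E^{tA}\theta_k(0)}\lesssim y\,\E^t\norm{\theta_k(0)}.\label{eq:lin}
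\end{align}
\end{prop}

\begin{proof}
Collect all errors in the scalar function
\[
D(t)=\int_0^t\bigl(\norm{b-y\eone}+\omega\bigr)\D\tau .
\]
By Lemma~\ref{lem:taylor},
\[
\dot\theta_k=(1-y)A\theta_k+F_k,\qquad\norm{F_k}\le\dot D\norm{\theta_k}.
\]
Since $1-y=\dot g/g>0$, this gives $\norm{\theta_k}\le g\,\E^D\norm{\theta_k(0)}$. Put $s=\log g$. The propagator of $(1-y)A$ from $\tau$ to $t$ is $\E^{(s(t)-s(\tau))A}$, which has norm $g(t)/g(\tau)$. Variation of constants therefore yields
\begin{equation}\label{eq:duhamel}
\norm{\theta_k-\E^{sA}\theta_k(0)}
\le\int_0^t\frac{g(t)}{g(\tau)}\,\dot D(\tau)\,g(\tau)\E^{D(\tau)}\norm{\theta_k(0)}\D\tau
=g\,(\E^D-1)\norm{\theta_k(0)} .
\end{equation}

Consider the times $t\le T_*$ for which $D(t)\le1$. At these times \eqref{eq:size} follows from $\norm{\theta_k}\le\E g\norm{\theta_k(0)}$ and \eqref{eq:init}. By \eqref{eq:spec} and \eqref{eq:duhamel},
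\begin{equation}\label{eq:pre}
\norm{\theta_k-\bar\theta_k}\le(1+2gD)\norm{\theta_k(0)} .
\end{equation}
As $b$ is bilinear in the two layers, Cauchy--Schwarz gives
\begin{equation}\label{eq:preb}
\norm{b-y\eone}\le\norm{\theta-\bar\theta}\bigl(\norm\theta+\norm{\bar\theta}\bigr)
\lesssim(1+gD)\,\eps^2g=\eps^2g+yD .
\end{equation}
We have thus obtained the linear inequality
\[
\dot D\lesssim yD+\eps^2g+\eta y,\qquad D(0)=0 .
\]
On $[0,T_*]$ we have $\dot g\ge\beta_0g$ and $\dot y\ge2\beta_0y$, so $\int_0^tg\lesssim g(t)$ and $\int_0^ty\lesssim y(t)\le1$. Gronwall's inequality gives
\begin{equation}\label{eq:D}
D\lesssim\eps^2g+\eta y=y/g+\eta y\le\eps+\eta .
\end{equation}
The right side tends to zero. Hence $D$ cannot reach $1$ on $[0,T_*]$, and these estimates hold on the whole interval.

Substituting \eqref{eq:D} into \eqref{eq:pre} and \eqref{eq:preb} proves \eqref{eq:neuron} and \eqref{eq:b}. Finally, \eqref{eq:lin} follows from \eqref{eq:duhamel}, because $D\lesssim y$, $\norm{\E^{tA}-\E^{sA}}\le(t-s)\E^t$, and $t-s=\int_0^ty\lesssim y$.
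\end{proof}

We record two consequences on $[0,T_*]$. Lemma~\ref{lem:taylor}, \eqref{eq:size} and \eqref{eq:b} give
\begin{equation}\label{eq:loss}
R=R_*+\tfrac12(1-y)^2+O(y/g+\eta y).
\end{equation}
For $i\ge2$ the $w^i$-entry of $\bar\theta_k$ is zero. So \eqref{eq:neuron} and $g\,q(0)\lesssim\sqrt{\eta y}$ give
\begin{equation}\label{eq:perp}
\max_{k,\;i\ge2}|w_k^i|\lesssim m^{-\alpha}\sqrt{\log m}+(\eta y)^{3/2}.
\end{equation}

\section{Initial Plateau Stage}\label{sec:p}

The two cases in \cite[Theorem~1]{CLW24} can be written together as
\[
\alpha_1=\min\Bigl\{\frac\alpha2+\frac14,\,1\Bigr\},\qquad\gamma_1=3\alpha_1-1,\qquad\Tp=(\alpha-\alpha_1)\log m .
\]
Note that $\frac12<\alpha_1<\alpha$. Let $(\tilde a_k,\tilde w_k)=\E^{tA}\theta_k(0)$ be the flow linearized at the origin, and let $r_{\max}=\max_k\{|a_k-\tilde a_k|+|w_k^1-\tilde w_k^1|\}$.

\begin{thm}[Initial plateau stage]\label{thm:p}\leavevmode
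\begin{enumerate}[label=(\roman*)]
\item For $0\le t\le\Tp$,
\begin{gather*}
q\lesssim m^{-\alpha_1}\sqrt{\log m},\qquad r_{\max}\lesssim m^{-\gamma_1}\sqrt{\log m},\\
\max_{k,\;i\ge2}|w_k^i|\lesssim m^{-\alpha}\sqrt{\log m}+m^{-3\alpha_1}(\log m)^{3/2}.
\end{gather*}
\item The average rate of decay satisfies $\Lambda(0,\Tp)\lesssim\dfrac{1}{m^{2\alpha_1-1}\log m}$.
\end{enumerate}
\end{thm}

\begin{proof}
For $t\le\Tp$ we have $\E^t\le m^{\alpha-\alpha_1}$ and $y\le\eps^2\E^{2t}\lesssim m^{1-2\alpha_1}=o(1)$. In particular $\Tp<T_*$. The three bounds in (i) are now \eqref{eq:size}, \eqref{eq:lin} and \eqref{eq:perp}. By \eqref{eq:loss}, $R=R_*+\frac12+O(y)$, which gives (ii).
\end{proof}

\begin{rmk}
Part (i) implies $q_{\max}<m^{-\alpha_1}\log m$ and $r_{\max}<m^{-\gamma_1}(\log m)^3$ on $[0,\Tp]$. This is the assertion $\Tp\le T_1$ of \cite{CLW24}. It also implies their bound $\max\{m^{-\alpha}\log m,\,m^{-3}(\log m)^6\}$ on $|w_k^i|$, since $3\alpha_1>\alpha$ when $\alpha\le\frac32$ and $3\alpha_1=3$ otherwise.
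\end{rmk}

\section{Initial Descent Stage}\label{sec:d}

Let $K=\sum_ka_kw_k^1$ be the first entry of $b$, and define
\[
\Td=\inf\{t\ge\Tp:\ K(t)\ge1-\beta\}.
\]
By \eqref{eq:logistic}, $g(\Tp)=(1+o(1))\,m^{\alpha-\alpha_1}\to\infty$. So \eqref{eq:b} gives $K=(1+o(1))\,y>0$ uniformly on $[\Tp,T_*]$. The definition in \cite{CLW24} also stops when $K$ or $K'=\sum_k(a_k^2+(w_k^1)^2)$ becomes nonpositive. As $K'\ge2K$, neither happens on this interval.

\begin{thm}[Initial descent stage]\label{thm:d}
We have $\Tp<\Td<T_*$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item The descent time is
\[
\Td=\frac{2\alpha-1}{2}\log m+\frac12\log\frac{2(1-\beta)}{\beta}+o(1).
\]
\item The loss satisfies $R(\Td)=R_*+\frac12\beta^2+o(1)$, and
\[
\Lambda(\Tp,\Td)=\frac{1-\beta^2+o(1)}{(2\alpha_1-1)\log m},\qquad
\frac{\Lambda(\Tp,\Td)}{\Lambda(0,\Tp)}\gtrsim m^{2\alpha_1-1}.
\]
\item The weights satisfy
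\[
q(\Td)\lesssim\sqrt\eta,\qquad
\max_{k,\;i\ge2}|w_k^i(\Td)|\lesssim m^{-\alpha}\sqrt{\log m}+\eta^{3/2}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Since $K(\Tp)=o(1)$ and $K(T_*)=1-\beta_0+o(1)>1-\beta$, the time $\Td$ lies in $(\Tp,T_*)$ and $K(\Td)=1-\beta$. Thus $y(\Td)=1-\beta+o(1)$. Solving $y/(1-y)=\eps^2\E^{2t}/(1-\eps^2)$ for $t$ and using \eqref{eq:init} gives (i).

By \eqref{eq:loss}, $R(\Tp)=R_*+\frac12+o(1)$ and $R(\Td)=R_*+\frac12\beta^2+o(1)$. By (i), $\Td-\Tp=(\alpha_1-\frac12)\log m+O(1)$. Together with Theorem~\ref{thm:p}(ii), this proves (ii); note that $\Lambda(0,\Tp)>0$ because the flow is not stationary. Part (iii) is \eqref{eq:size} and \eqref{eq:perp}.
\end{proof}

\begin{rmk}
For any fixed $\delta'\in(0,2)$ we obtain the bounds of \cite[Theorem~2]{CLW24}:
\[
\frac{2\alpha-1}{2+\delta'}\le\frac{\Td}{\log m}\le\frac{2\alpha-1}{2-\delta'},\qquad
q_{\max}(\Td)\le m^{-\frac12+(2\alpha-1)\delta'},
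\]
and
\[
\max_{k,\;i\ge2}|w_k^i(\Td)|\le m^{-\min\{\alpha,3/2\}+2(2\alpha-1)\delta'}.
\]
In \cite{CLW24} the last bound has $\alpha$ in place of $\min\{\alpha,3/2\}$. Appendix~\ref{app:ex} shows that the minimum is necessary.
\end{rmk}

Let $\rho_{|a|}$ and $\rho_{\norm w}$ be the empirical distributions of the numbers $|a_k|$ and $\norm{w_k}$. Their relative Wasserstein distance is $W_2^{\mathrm{rel}}=W_2(\rho_{|a|},\rho_{\norm w})\big/\bigl(\frac1m\sum_ka_k^2\bigr)^{1/2}$.

\begin{cor}[Amplitude distributions]\label{cor:w}
Uniformly on $[\Tp,\Td]$, we have $W_2^{\mathrm{rel}}\lesssim1/g+\eta y=o(1)$. In particular,
\[
W_2^{\mathrm{rel}}(\Tp)\lesssim m^{\alpha_1-\alpha}+m^{-2\alpha_1}\log m,\qquad
W_2^{\mathrm{rel}}(\Td)\lesssim m^{\frac12-\alpha}+\eta .
\]
\end{cor}

\begin{proof}
Summing the squares of \eqref{eq:neuron} gives $\norm{\theta-\bar\theta}\lesssim\sqrt y\,(1/g+\eta y)=o(\sqrt y)$. Hence $\norm a=(1+o(1))\sqrt y$. The function $(a_k,w_k)\mapsto|a_k|-\norm{w_k}$ is $\sqrt2$-Lipschitz and vanishes at $\bar\theta_k$. Coupling $|a_k|$ with $\norm{w_k}$ therefore gives $W_2^{\mathrm{rel}}\le\sqrt2\,\norm{\theta-\bar\theta}/\norm a$.
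\end{proof}

These two rates imply those of \cite[Corollaries~1 and~4]{CLW24}.

\section{Secondary Plateau Stage}\label{sec:sp}

At time $T_*$ the residual $v$ is small and the output weights have norm close to one. We show that $v$ then decays too fast for the weights to move far.

\begin{thm}[Long secondary plateau]\label{thm:sp}
There is a constant $c>0$ such that, with $\Tsp=c\,m/\log m$, we have uniformly for $\Td\le t\le\Tsp$
\begin{equation}\label{eq:sp}
q(t)\lesssim\sqrt\eta,\qquad R_*-C\eta\le R(t)\le R_*+\tfrac12\beta^2+o(1),\qquad|K(t)-1|\le\beta+o(1).
\end{equation}
Consequently, for every $T\in(\Td,\Tsp]$,
\begin{equation}\label{eq:ratio}
\frac{\Lambda(\Td,T)}{\Lambda(\Tp,\Td)}\le\Bigl(\frac{\beta^2}{2(1-\beta^2)}+o(1)\Bigr)\frac{\log m}{T-\Td}.
\end{equation}
In particular, $(\Tsp-\Td)/\Td\to\infty$, and at $T=\Tsp$ the ratio \eqref{eq:ratio} is $O((\log m)^2/m)$.
\end{thm}

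\begin{proof}
Since $\beta_0\le\frac1{20}$, Proposition~\ref{prop:track} gives, at time $T_*$,
\[
\norm v\le\tfrac1{20}+o(1),\qquad\norm a\ge0.97,\qquad\norm\theta\le\sqrt2,\qquad q^2\lesssim\eta .
\]
For $t\ge T_*$ let $G(t)=\int_{T_*}^t(\norm v+\omega)\D\tau$. By Lemma~\ref{lem:taylor}, $\norm{\dot\theta_k}\le\dot G\norm{\theta_k}$, so
\[
\norm{\theta_k(t)-\theta_k(T_*)}\le(\E^{G(t)}-1)\norm{\theta_k(T_*)} .
\]
As long as $G\le\frac14$, it follows that $\norm\theta\le2$, that $q^2,\omega\lesssim\eta$, and that
\[
\norm a\ge0.97-(\E^{1/4}-1)\sqrt2\ge\tfrac12 .
\]
Differentiating $v=\eone-\sum_ka_kw_k$ with Lemma~\ref{lem:taylor} gives
\[
\dot v=-\Bigl(\norm a^2I+\sum_kw_kw_k^\T\Bigr)v+O(\omega\norm\theta^2).
\]
The matrix in parentheses is symmetric and at least $\frac14I$. Hence
\[
\norm{v(t)}\le\E^{-(t-T_*)/4}\norm{v(T_*)}+O(\eta),\qquad\text{and so}\qquad
G(t)\le\tfrac15+o(1)+C_1\eta t
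\]
for a constant $C_1$. Take $c=1/(40C_1)$. Then $G$ cannot reach $\frac14$ before time $c/\eta=\Tsp$.

Together with \eqref{eq:size}, this proves $q^2,\omega\lesssim\eta$ on $[0,\Tsp]$. On $[\Td,\Tsp]$, Lemma~\ref{lem:taylor}, the monotonicity of $R$ and Theorem~\ref{thm:d}(ii) now give
\[
R_*+\tfrac12\norm{v(t)}^2-C\eta\le R(t)\le R(\Td)=R_*+\tfrac12\beta^2+o(1).
\]
Since $|K-1|\le\norm v$, this proves \eqref{eq:sp}. In particular $R(\Td)-R(T)\le\frac12\beta^2+o(1)$. Dividing by $(T-\Td)\Lambda(\Tp,\Td)$ and using $2\alpha_1-1\le1$ gives \eqref{eq:ratio}.
\end{proof}

\begin{rmk}
The endpoint used in \cite[Theorem~3]{CLW24} is $T=\Td+\frac{1}{40\beta}\log m$, with $\beta$ small. It lies in our interval. For this choice $(T-\Td)/\Td\to1/(20\beta(2\alpha-1))$, and the ratio \eqref{eq:ratio} is at most $20\beta^3/(1-\beta^2)+o(1)$. This recovers both assertions of that theorem. The choice $T=\Tsp$ gives the limits in its informal version, even with $\beta$ fixed.
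\end{rmk}

\section{Summary}

The initial plateau and the initial descent are two parts of one logistic curve, and a single Gronwall inequality shows that each neuron follows the corresponding trajectory. After the descent, the linear residual contracts until it is of order at most $\log m/m$, the bound on the nonlinear terms. The secondary plateau therefore lasts for a time of order at least $m/\log m$. We prove nothing about the departure from this plateau, which \cite{CLW24} discusses heuristically.

\appendix

\section{Estimates on the Initialization}\label{app:init}

We verify \eqref{eq:init}. The variables $2m^{2\alpha}\eps^2$ and $m^{2\alpha}\norm{\theta(0)}^2$ are chi-squared, with $m$ and $m(d+1)$ degrees of freedom. By Chebyshev's inequality, each is within a factor $1\pm m^{-1/3}$ of its mean, except with probability at most $2m^{-1/3}$. Each of the $m(d+1)$ initial weights exceeds $2m^{-\alpha}\sqrt{\log m}$ in absolute value with probability at most $2m^{-2}$. A union bound gives \eqref{eq:init} with probability $1-O(m^{-1/3})$.

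\section{The Exponent $3/2$ Cannot Be Improved}\label{app:ex}

This appendix is not used in the proofs above. It shows that the bound $m^{-\alpha+2(2\alpha-1)\delta'}$ in \cite[Theorem~2(iii)]{CLW24} can fail when $\alpha>\frac32$ and $\delta'$ is small.

\begin{prop}
Let $d=2$ and $\sigma=\tanh$, let $\rho$ be uniform on $[-\sqrt3,\sqrt3]^2$, and let $f(x)=x_1+(x_1^2-1)x_2$. Then Assumptions~\ref{as:1}--\ref{as:3} hold. Let $\zeta_k$ be the second entry of $w_k$. If $\alpha>\frac32$, then $\max_k|\zeta_k(\Td)|\gtrsim m^{-3/2}$ with probability tending to one.
\end{prop}

\begin{proof}
The assumptions follow from the independence and symmetry of $x_1,x_2$ and from $\int x_i^2\D\rho=1$. Also $\int f\,x_1^2x_2\D\rho=\frac45$.

Put $\xi_k=u_k/\eps=O(\sqrt\eta)$. Since $\alpha>\frac32$, we have $\eps\le\eta$. Proposition~\ref{prop:track} and the bound on $N$ in the proof of Lemma~\ref{lem:taylor} then give, for $t\le\Td$ and $x$ in the support of $\rho$,
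\[
\theta_k=\sqrt y\,\xi_kn+O(\eta^{3/2}),\qquad f_\theta(x)=yx_1+O(\eta),\qquad
\sigma'(w_k^\T x)=1-y\xi_k^2x_1^2+O(\eta^2).
\]
Thus $J=\int(f-f_\theta)x_2\D\rho$ is $O(\eta)$, and \eqref{eq:gf} becomes
\[
\dot\zeta_k=\sqrt y\,J\,\xi_k-\tfrac45y^{3/2}\xi_k^3+O(\eta^{5/2}).
\]
Integrate up to $\Td=O(\log m)$ and use $\zeta_k(0)=o(m^{-3/2})$. This gives
\[
\zeta_k(\Td)=I_1\xi_k-I_3\xi_k^3+o(m^{-3/2}),
\]
where $I_1$ and $I_3=\frac45\int_0^{\Td}y^{3/2}$ do not depend on $k$. We have $I_3\gtrsim1$, because $y(\Td)=1-\beta+o(1)$ and $\dot y\le2y$.

By \eqref{eq:init}, the numbers $\sqrt m\,\xi_k$ are independent standard Gaussians multiplied by a common factor $1+o(1)$. So with probability tending to one there are $k,l$ with $\sqrt m\,\xi_k\in[1,2]$ and $\sqrt m\,\xi_l\in[3,4]$. For these indices,
\[
\frac{\zeta_k(\Td)}{\xi_k}-\frac{\zeta_l(\Td)}{\xi_l}=I_3(\xi_l^2-\xi_k^2)+o(1/m)\gtrsim\frac1m .
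\]
Hence $|\zeta_k(\Td)|+|\zeta_l(\Td)|\gtrsim m^{-3/2}$.
\end{proof}

\end{document}
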